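# On the Approximability of Transitive Consistency for Nearly Orthogonal Linear and Affine Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization replaces measured transformations between $n$ coordinate frames by transitively consistent ones that are close in the least squares sense. For orthogonal matrices, Thunberg, Bernard and Goncalves compute a solution together with a bound on its optimality gap. This work determines how far such guarantees extend, in the worst case, to linear and affine transformations in a fixed dimension of at least two.

Suppose that the measured matrices and their inverses have norm at most $1+\delta$, where $\delta\in(0,1]$ is fixed. For every $\epsilon>0$, the approximation ratio $O(2^{\epsilon n/\log n})$ is attainable in polynomial time. Under the Exponential Time Hypothesis (ETH), the ratio $2^{o(n/\log n)}$ is not. Unless NP = coNP, there are no short lower-bound certificates that are always within a factor $2^{n^{1-\epsilon}}$ of the optimum. When $\delta$ is an efficiently computable function of $n$, a polynomial ratio is attainable for $\delta=O(\log^2 n/n)$ and, under ETH, unattainable for $\delta=\omega(\log^2 n/n)$. In contrast, similarity and Euclidean transformations admit a polynomial ratio for every $\delta\le1$.

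*Key words:* Transformation synchronization, optimality gap, hardness of approximation, linkages, graph theory.

## 1 Introduction

Transformations that are estimated pair by pair rarely compose to the identity around loops. For rotations, spectral methods remove this inconsistency and also bound the distance to optimality. The same methods are used for linear and affine transformations, but without such a bound. One might expect the bound to be recoverable when every measurement is almost orthogonal and the noise is very small. We show that, under standard complexity assumptions, it is not, and we determine how much is lost.

### 1.1 Problem

Let $\Gamma\subset GL(d,\mathbb R)$ be a group, let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected directed graph with $n$ nodes, and let $G_{ij}\in\Gamma$ be given for $(i,j)\in\mathcal E$. The transitively consistent collections are those of the form $\{G_i^{-1}G_j\}$. The problem is

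$$
g^*=\inf_{G_i\in\Gamma}g(\{G_i\}),\qquad g(\{G_i\})=\frac12\sum_{(i,j)\in\mathcal E}\|G_{ij}-G_i^{-1}G_j\|_F^2. \tag{1}
$$

For $\Gamma=GL(d,\mathbb R)$ this is problem (P1) of Thunberg *et al.* [1]. We ask how small an efficient method can guarantee $g/g^*$ to be when $\|G_{ij}^{\pm1}\|\le1+\delta$ for all edges.

### 1.2 Background

Continuing the work of Bernard *et al.* [2], the authors of [1] study two direct methods, based on the so-called $Z$- and $H$-matrices, and a Gauss-Newton refinement. For orthogonal matrices, the eigenvalues of $H$ give a lower bound on $g^*$. One of their experiments shows a relative gap of at most $6\cdot10^{-4}$. For a normalized version of this relaxation, Bandeira *et al.* [3] prove a worst-case ratio that depends only on $d$ and the spectral gap of the graph. That ratio is polynomial in $n$. For Euclidean transformations, Rosen *et al.* [4] obtain certificates from a semidefinite relaxation.

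Larger groups have since come into use, for example $SL(4)$ in visual mapping [5]. The recent FAST-Sync method of Holmes *et al.* [6] applies to arbitrary matrix Lie groups and is evaluated experimentally. The usual evidence of difficulty is that exact synchronization is NP-hard, since the case $O(1)$ contains Max-Cut [6,7]. Begelfor *et al.* [8] prove inapproximability for a different, discrete problem on products of matrices. We know of no earlier superpolynomial lower bound on the ratio for (1).

Two ideas below have precedents. Encoding hard problems in linkages goes back to Saxe [9]; see [10] for unit lengths and [11] for universality in non-Euclidean planes. Treating parts of a graph as rigid submaps is established practice in robotics [12].

### 1.3 Methods and results

The main result is Proposition 10. It concerns linear, volume-preserving linear, and affine transformations in a fixed dimension of at least two. For every $\epsilon>0$, the ratio

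$$O\big(n^4\,2^{\epsilon\delta n/\log n}\big)$$

is attainable in polynomial time. If ETH holds and $\delta=\omega(\log^2n/n)$ is efficiently computable, then $\epsilon$ cannot be replaced by a function that tends to zero.

For fixed $\delta$, Proposition 11 excludes the ratio $2^{n^{1-\epsilon}}$ under weaker assumptions. For algorithms it needs P ≠ NP, and it applies even to data that are within $2^{-n^{1-\epsilon}}$ of consistency in cost. For certificates it needs NP ≠ coNP.

The lower bound rests on a path that we call a *hinge*. Its first half applies a slight stretch many times, and its second half undoes the stretch. A very small change in the middle produces a shear of order one between the end frames. Changes of that size produce almost no other motion. The graph therefore acts as a linkage, although all edges have equal weight and nearly orthogonal data.

With $n$ nodes there is room for about $m$ hinges of length $n/m$. This gives a gap of $2^{\Omega(\delta n/m)}$, up to polynomial factors, for a coloring problem of size $m$. The matching algorithm divides the graph into $k$ rigid clusters of radius at most $n/k$ and positions them in time exponential in $k$. The two bounds meet when $k$ and $m$ are of order $\log n$.

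Exponential differences in scale do not by themselves cause this behavior. For similarity and Euclidean transformations with $\delta\le1$, two spanning trees give the ratio $O(n^6)$ (Proposition 15).

### 1.4 Outline

Section 2 contains definitions and tools. Sections 3.1–3.3 construct the hard instances, Section 3.4 presents the algorithm, and Section 3.5 combines the two. Section 3.6 gives an unconditional example for the $H$-matrix method. Section 4 treats similarity and Euclidean transformations.

## 2 Preliminaries

### 2.1 Graphs and transformations

Graphs have no loops, and connectivity ignores the directions of edges. A graph is *symmetric* if it contains the reverse of each edge. The *product of the data along a path* uses $G_{ij}$ when the edge $(i,j)$ is traversed forwards and $G_{ij}^{-1}$ when it is traversed backwards. The *residual* of $(i,j)$ is $G_{ij}-G_i^{-1}G_j$. Multiplying all the $G_i$ from the left by the same matrix changes no residual.

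The matrix size $d$ is fixed, and implicit constants may depend on it. The norm $\|\cdot\|$ is the spectral norm. In a matrix equation, $O(a)$ denotes a matrix of norm $O(a)$. Logarithms are to base 2.

**Definition 1** *($\delta$-instance, ratio)*
For $0<\delta\le1$, a $\delta$-instance is an instance of (1) with rational data such that $\|G_{ij}\|\le1+\delta$ and $\|G_{ij}^{-1}\|\le1+\delta$ for all edges. An algorithm has ratio $\rho(n)$ if it returns rational $G_i\in\Gamma$ with $g\le\rho(n)g^*$. Algorithms are deterministic, and time is counted in bit operations.

On a $\delta$-instance, the *identity collection* $G_i=I$ has cost $O(n^2)$.

**Definition 2** *(certification scheme)*
A certification scheme with ratio $\rho(n)$ is a polynomial-time verifier that receives an instance, a rational number $\beta$, and a string. It accepts only if $\beta\le g^*$. For every instance, it accepts some $\beta\ge g^*/\rho(n)$ with $\beta$ and the string of polynomial length.

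Eigenvalue bounds and dual solutions of semidefinite relaxations are certificates of this kind when they have polynomial bit length.

### 2.2 Perturbed products

**Lemma 3**

1. If $\|G^{\pm1}\|\le2$ and $\|T-G\|\le\eta\le1/6$, then $\|T^{\pm1}\|\le3$ and $\|T^{-1}-G^{-1}\|\le6\eta$.
2. Suppose that every product of consecutive matrices among $A_1,\dots,A_s$ has norm at most $K\ge1$. If $\|E_t\|\le\eta$ for all $t$ and $sK\eta\le1$, then
$$\|(A_1+E_1)\cdots(A_s+E_s)-A_1\cdots A_s\|\le2sK^2\eta.$$

*Proof:* (1) The singular values of $T$ lie in $[1/3,3]$, and $T^{-1}-G^{-1}=T^{-1}(G-T)G^{-1}$.

(2) In the expanded product, a term with $j$ of the $E_t$ has norm at most $K^{j+1}\eta^j$. The terms with $j\ge1$ contribute at most $K((1+K\eta)^s-1)\le2sK^2\eta$. ∎

### 2.3 Results from complexity theory

ETH asserts that, for some $a>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{a\nu})$. Besides the NP-completeness of 3-colorability, we use two published results.

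**(F1)** (Impagliazzo *et al.* [13]) Under ETH there is $a>0$ such that 3-colorability of graphs with $N$ vertices and $N'$ edges cannot be decided in time $O(2^{a(N+N')})$.

**(F2)** (Renegar [14]) Whether a rational polynomial of degree at most $\Delta\ge2$ in $\nu$ variables has a real zero can be decided in time $\Delta^{O(\nu)}$ times a polynomial in the input length.

## 3 Linear invertible and affine transformations

In this section $\Gamma$ is $GL(d,\mathbb R)$ or $SL(d,\mathbb R)$ with $d\ge2$, or $\mathrm{Aff}(d-1,\mathbb R)$ in homogeneous coordinates with $d\ge3$. A matrix $P\in SL(2,\mathbb R)$ is identified with $\mathrm{diag}(P,I_{d-2})\in\Gamma$.

### 3.1 The area graph

Let $\mathcal F$ be an undirected graph with $N\ge1$ vertices and $N'$ edges. We construct a directed graph $\mathcal A$, whose edges are called arcs. Each node $p$ will carry a vector $v_p\in\mathbb R^2$, and we write

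$$[p,q]=\det(v_p,v_q).$$

An arc $p\to q$ stands for the constraint $[p,q]=1$.

Begin with nodes $e,o$ and the arc $e\to o$. If $e\to p$ is an arc, a *switch on $p$* consists of four new nodes $q,q',r,r'$ and the eight arcs

$$
e\to q,\quad e\to q',\quad q\to q',\quad r\to p,\quad r'\to p,\quad r'\to r,\quad r\to q,\quad r'\to q'.
$$

Its *output* is $q$. For each vertex $u$ of $\mathcal F$, add a switch on $o$ and a second switch on the output of the first. The second output is named $u$. For each edge $\{u,w\}$ of $\mathcal F$, add a new node $z$ and arcs $u\to z\to w$.

The graph $\mathcal A$ has

$$m=1+16N+2N'$$

arcs and at most $m$ nodes. Every node is within two arcs of $e$ when directions are ignored.

**Lemma 4** If $\mathcal F$ is 3-colorable, there are nonzero integer vectors $v_p$, with entries of magnitude at most 3, such that $[p,q]=1$ for all arcs.

*Proof:* Let $v_e=(1,0)^T$ and $v_o=(0,1)^T$. In a switch on $p$, choose $x\in\{0,1\}$ and put

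$$v_q=v_p+xv_e,\quad v_{q'}=v_q-v_e,\quad v_r=v_e+(1-x)v_p,\quad v_{r'}=v_r-v_p.$$

The first six constraints follow from $[e,p]=1$. The last two determinants both equal $1-x(1-x)=1$.

Given a coloring $\chi$ with values in $\{0,1,2\}$, the two switches of $u$ can thus be set so that $v_u=(\chi(u),1)^T$. For $u\to z\to w$, take $v_z=(v_u+v_w)/(\chi(u)-\chi(w))$. ∎

The converse holds even if the constraints are only approximately satisfied.

**Lemma 5** There is $c_0>0$ with the following property. Suppose that $v_e=(1,0)^T$, that $\|v_p\|\le B$ for all nodes, and that $|[p,q]-1|\le\theta$ for all arcs. If $\theta B^7\le c_0$, then $\mathcal F$ is 3-colorable.

*Proof:* Note that $B\ge1$. In a switch on $p$, let

$$x=[q,p],\quad x'=[q',p],\quad y=[e,r],\quad y'=[e,r'].$$

These numbers have magnitude at most $B^2$. Apply the Plücker identity

$$[e,p][s,t]=[s,p][e,t]-[e,s][t,p]$$

with $(s,t)$ equal to $(r,q)$, $(r',q')$, $(q,q')$ and $(r',r)$. This gives, respectively,

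$$xy=O(\theta),\quad x'y'=O(\theta),\quad x-x'=1+O(\theta B^2),\quad y-y'=1+O(\theta B^2).$$

The last three relations imply $(x-1)(y-1)=O(\theta B^4)$. Subtracting the first gives $1-x-y=O(\theta B^4)$. Multiplying by $x$ then gives $x(1-x)=O(\theta B^6)$. Hence $x$ is within $O(\theta B^6)$ of 0 or 1.

The second coordinates of $v_p$ and $v_q$ are $[e,p]$ and $[e,q]$, which are both $1+O(\theta)$. Therefore $v_q=v_p+xv_e+O(\theta B)$. For each vertex $u$ of $\mathcal F$, it follows that

$$v_u=v_o+\chi(u)v_e+O(\theta B^6)\quad\text{for some }\chi(u)\in\{0,1,2\}.$$

Suppose that $\chi(u)=\chi(w)$ for an edge of $\mathcal F$, with arcs $u\to z\to w$. Then

$$2-2\theta\le[u,z]+[z,w]=\det(v_u-v_w,v_z)=O(\theta B^7),$$

which is impossible if $c_0$ is small enough. ∎

### 3.2 Hinges

Let $\lambda=1+\delta$, let $L\ge1$ be an integer, and let $\Lambda=\lambda^L$. Define

$$
D=\begin{bmatrix}\lambda&0\\0&\lambda^{-1}\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad U(x)=\begin{bmatrix}1&x\\0&1\end{bmatrix}.
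$$

A *hinge* is a directed path with $2L$ edges, of which the first $L$ carry $D$ and the last $L$ carry $D^{-1}$. If its $L$th matrix is changed to $DU(x\Lambda^{-2})$, its product becomes

$$D^LU(x\Lambda^{-2})D^{-L}=U(x). \tag{2}$$

The next lemma shows that perturbations of this size produce essentially nothing but shears.

**Lemma 6** Let $R\ge1$ and $M=3LR$, and assume $M^2\le\Lambda$. Suppose that each of $T_1,\dots,T_{2L}\in\mathbb R^{d\times d}$ is within Frobenius distance $R\Lambda^{-2}$ of the corresponding matrix of a hinge. Then there is $x$ such that

$$\|U(x)\|\le M,\qquad\|T_1\cdots T_{2L}-U(x)\|\le2M^3/\Lambda.$$

*Proof:* Let $h_t=\min(t,2L-t)$, so that the $t$th matrix of the hinge is $D^{h_t-h_{t-1}}$. Since $h_0=h_{2L}=0$, the product of the $T_t$ equals the product of the matrices

$$D^{h_{t-1}}T_tD^{-h_t}=I+D^{h_{t-1}}\big(T_t-D^{h_t-h_{t-1}}\big)D^{-h_t}.$$

Multiplication by $D^{h_{t-1}}$ from the left enlarges only the first row. Multiplication by $D^{-h_t}$ from the right enlarges only the second column. Each enlargement is by at most $\Lambda$, and only the $(1,2)$ entry is subject to both.

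The displayed matrix is therefore $U(x_t)+E_t$, with $|x_t|\le R$ and $\|E_t\|\le R/\Lambda$. Products of consecutive $U(x_t)$ have norm at most $1+2LR\le M$. Apply Lemma 3(2) with $s=2L$, $K=M$ and $\eta=R/\Lambda$, and put $x=\sum_tx_t$. ∎

Two hinges can express an arc of $\mathcal A$. Indeed, the matrices

$$U(x)JU(y)=\begin{bmatrix}x&xy-1\\1&y\end{bmatrix} \tag{3}$$

are exactly the elements of $SL(2,\mathbb R)$ with lower left entry 1. Moreover, if $P_p,P_q\in SL(2,\mathbb R)$ have first columns $v_p,v_q$, then

$$(P_p^{-1}P_q)_{21}=[p,q]. \tag{4}$$

### 3.3 Instances with a large gap

Given $\mathcal F$, a rational $\delta\in(0,1]$, and $n\ge5m$, let $L=\lfloor n/(5m)\rfloor$. Replace each arc $p\to q$ of $\mathcal A$ by a path from $p$ to $q$ that consists of a hinge, one edge carrying $J$, and a second hinge. This uses at most $m+4Lm\le n$ nodes.

Attach leaves to $e$, by edges carrying $J$, until there are exactly $n$ nodes. Finally, add the reverse of every edge, carrying the inverse matrix. The result is a $\delta$-instance on a symmetric graph, whose only data are $D^{\pm1}$ and $J^{\pm1}$.

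**Lemma 7** There are positive integer constants $C_0$ and $C$ such that the following holds with

$$\tau=C_0m\Lambda^{-4},\qquad\gamma=\frac{2^{\lfloor\delta n/(205m)\rfloor}}{Cn^2}.$$

1. If $\mathcal F$ is 3-colorable, then $g^*\le\tau$.
2. If $\mathcal F$ is not 3-colorable and $\gamma\ge1$, then $g^*\ge\gamma\tau$.

*Proof:* (1) Take the vectors of Lemma 4. For each node $p$ of $\mathcal A$, let $G_p\in SL(2,\mathbb R)$ have columns $v_p$ and $Jv_p/\|v_p\|^2$. Then $G_p^{\pm1}=O(1)$. By (3) and (4), every arc satisfies $G_p^{-1}G_q=U(x)JU(y)$ with $x,y=O(1)$.

Modify one matrix in each of the two hinges of the arc as in (2). Define the frames at the inner nodes by multiplying $G_p$ by the partial products along the modified path. Give the added leaves zero residual. At most four directed edges per arc then have a nonzero residual, and each such residual is $O(\Lambda^{-2})$. This determines $C_0$.

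(2) Suppose that some collection in $GL(d,\mathbb R)$ has cost at most $\gamma\tau$. We show that $\mathcal F$ is 3-colorable.

Every residual has Frobenius norm at most $R\Lambda^{-2}$, where $R=\sqrt{2C_0m\gamma}\ge1$. Let $M=3LR$. Since $1+\delta\ge2^\delta$ and $L\ge n/(10m)$, we have $\Lambda\ge2^{\delta n/(10m)}$. Consequently,

$$M^2=18C_0L^2m\gamma\le C_0n^2\gamma\le\frac{C_0}{C}\Lambda^{2/41}.$$

By choosing $C$ large, we can thus make $M^{41}/\Lambda$ smaller than any prescribed positive constant. In particular, Lemma 6 applies. For each arc $p\to q$ it gives

$$G_p^{-1}G_q=U(x)JU(y)+O(M^5/\Lambda),\qquad\|U(x)\|,\|U(y)\|\le M. \tag{5}$$

The reversed path also consists of two hinges, with $J^{-1}$ between them. Hence $G_q^{-1}G_p$ has a representation of the same form, with $J^{-1}$ in place of $J$.

Normalize $G_e=I$. Every node $p$ of $\mathcal A$ is within two arcs of $e$. Multiplying at most two of these representations gives

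$$G_p=P_p+O(M^7/\Lambda),\qquad P_p\in SL(2,\mathbb R),\qquad\|P_p^{-1}\|=\|P_p\|\le M^4,$$

with $P_e=I$. For any arc $p\to q$, substitute this and (5) into $G_q=G_p(G_p^{-1}G_q)$. We obtain

$$P_q=P_pU(x)JU(y)+O(M^9/\Lambda),$$

and hence

$$P_p^{-1}P_q=U(x)JU(y)+O(M^{13}/\Lambda).$$

By (3) and (4), the first columns of the $P_p$ satisfy the bounds in Lemma 5 with $B=M^4$ and $\theta=O(M^{13}/\Lambda)$. For large $C$ we have $\theta B^7=O(M^{41}/\Lambda)\le c_0$, so $\mathcal F$ is 3-colorable. ∎

### 3.4 A cluster method

Now consider an arbitrary $\delta$-instance and an integer $1\le k\le n$. Let $\ell=\lfloor n/k\rfloor$ and $K=(1+\delta)^\ell$.

Choose a rooted spanning tree. While its depth exceeds $\ell$, take a deepest node and its ancestor $c$ at distance $\ell$, and remove the subtree at $c$. This subtree is a *cluster* with *anchor* $c$. What remains at the end is the last cluster, anchored at the root. Each removed cluster has at least $\ell+1>n/k$ nodes, so there are at most $k$ clusters.

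Let $c(i)$ be the anchor of node $i$, and let $A_i$ be the product of the data along the tree path from $c(i)$ to $i$. This path has at most $\ell$ edges, so $\|A_i^{\pm1}\|\le K$. A collection is called *rigid* if

$$G_i=Y_{c(i)}A_i\quad\text{for all }i,$$

where $Y_c\in\Gamma$ and the entries of $Y_c^{\pm1}$ have magnitude at most $3^n$.

**Lemma 8** The identity collection or some rigid collection has cost $O(n^4K^6)\,g^*$.

*Proof:* Let $\{G_i\}$ be any collection in $\Gamma$, normalized to be $I$ at the root. Let $g$ be its cost and $\eta=\sqrt{2g}$. If $\eta>1/(24nK^3)$, the identity collection has cost $O(n^2)=O(n^4K^6)g$.

Otherwise, Lemma 3(1) applies to each $T_{ij}=G_i^{-1}G_j$. In particular, $\|G_i^{\pm1}\|\le3^n$ for all $i$. Lemma 3(2), with perturbations of size $6\eta$, gives $\|G_{c(i)}^{-1}G_i-A_i\|\le12nK^2\eta$. Thus

$$G_i=G_{c(i)}A_i(I+E_i),\qquad\|E_i\|\le12nK^3\eta\le\tfrac12.$$

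The rigid collection with $Y_c=G_c$ has the relative transformations

$$(I+E_i)T_{ij}(I+E_j)^{-1}=G_{ij}+O(nK^3\eta).$$

There are at most $n^2$ edges, so its cost is $O(n^4K^6)g$.

The rigid collections form a nonempty compact set, on which the cost attains a minimum. Taking the infimum over $\{G_i\}$ completes the proof. ∎

For $k=1$, all rigid collections have the same cost. We call the one with $Y_c=I$ the *tree collection*. It corresponds to the reference-based method that serves as a baseline in [1].

#### Algorithm 1

1. Let $g_0$ be the smaller of the costs of the identity collection and the tree collection. If $g_0=0$, return that collection.
2. Form the clusters for the given $k$. Compute rational $Y_c\in\Gamma$ such that the cost of $\{Y_{c(i)}A_i\}$ exceeds the minimum over rigid collections by at most $\zeta=2^{-6n}g_0$.
3. Return the better of this collection and the identity collection.

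**Lemma 9** Algorithm 1 has ratio $O(n^4\,2^{9\delta n/k})$. It can be implemented in time $2^{O(k)}$ times a polynomial in the input length.

*Proof:* Lemma 8 with $k=1$ gives $\zeta=O(n^4)g^*$. The ratio now follows from Lemma 8 and $K^6\le\exp(6\delta n/k)\le2^{9\delta n/k}$.

For step 2, use the entries of $Y_c$ and of further matrices $Z_c$ as variables. Impose $Z_cY_c=I$, the entry bounds, and the equations of $\Gamma$. These are $\det Y_c=1$ for $SL(d,\mathbb R)$ and a fixed last row in the affine case. The cost is the quartic polynomial

$$\frac12\sum_{(i,j)\in\mathcal E}\|G_{ij}-A_i^{-1}Z_{c(i)}Y_{c(j)}A_j\|_F^2.$$

Consider the question of whether a given rational box contains a feasible point of cost at most $\beta$. Replace each inequality $f\ge0$ by $f-\xi^2=0$ with a new variable $\xi$, and sum the squares of all the equations. This yields one equation of degree at most $\max(8,2d)$ in $O(k)$ variables. By (F2), the question can be decided in time $2^{O(k)}$ times a polynomial.

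Bisection, starting from the cost at $Y_c=I$, finds a feasible bound $\beta$ within $\zeta/2$ of the minimum. Next halve the box one coordinate at a time, always retaining a feasible point of cost at most $\beta$. Stop when every side has length at most $2^{-an}\min(\zeta,1)$, for a large constant $a$.

Read the $Y_c$ from the midpoint of the box. In the affine case, restore the last row. For $SL(d,\mathbb R)$, divide the first row by the determinant. At the retained feasible point, all $Y_c^{\pm1}$ and $A_i^{\pm1}$ have norm $2^{O(n)}$. For large $a$, the rounded matrices therefore lie in $\Gamma$, and the cost changes by at most $\zeta/2$.

Since $\zeta$ is a positive rational number of polynomial length, there are polynomially many questions, each of polynomial length. ∎

### 3.5 The optimal ratio

Lemmas 7 and 9 combine into the main result.

**Proposition 10** Let $\Gamma$ be one of the groups of this section. Let $\delta=\delta(n)\in(0,1]$ be rational and computable in time polynomial in $n$. On $\delta$-instances the following holds.

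1. For every fixed $\epsilon>0$, there is a polynomial-time algorithm with ratio $O(n^42^{\epsilon\delta n/\log n})$. This ratio is polynomial if $\delta=O(\log^2n/n)$.
2. If ETH holds and $\delta n/\log^2n\to\infty$, then no polynomial-time algorithm has ratio $n^{O(1)}2^{o(\delta n/\log n)}$. This remains true for symmetric graphs with $G_{ji}=G_{ij}^{-1}$ and only four distinct data matrices.

*Proof:* (1) Use Lemma 9 with $k=\min(n,\lceil9\epsilon^{-1}\log n\rceil)$.

(2) Suppose that such an algorithm exists, with ratio $\rho(n)\ge1$. Fix a rational $\alpha>0$. Given $\mathcal F$, construct the instance of Section 3.3 with $n=2^{\lceil\alpha m\rceil}$. For large $m$ we have $n\ge5m$. Since $1/m\ge\alpha/\log n$,

$$\log\gamma\ge\frac{\alpha}{205}\cdot\frac{\delta n}{\log n}-O(\log n).$$

By assumption, both $\log n$ and $\log\rho(n)$ are $o(\delta n/\log n)$. Hence $\gamma>\rho(n)$ for large $m$.

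By Lemma 7, the returned collection has cost below $\gamma\tau$ if and only if $\mathcal F$ is 3-colorable. This test takes time $n^{O(1)}=2^{O(\alpha m)}$, where the constant in the exponent does not depend on $\alpha$. Since $m=O(N+N')$, a small enough $\alpha$ contradicts (F1). ∎

The next result concerns very small noise and bounds on the optimality gap.

**Proposition 11** Let $\Gamma$ be as above, and fix a rational $\delta\in(0,1]$ and $\epsilon\in(0,1)$. On $\delta$-instances the following holds.

1. Unless P = NP, no polynomial-time algorithm has ratio $2^{n^{1-\epsilon}}$, even under the promise $g^*\le2^{-n^{1-\epsilon}}$.
2. Unless NP = coNP, no certification scheme has ratio $2^{n^{1-\epsilon}}$.

*Proof:* Take $n=m^a$ for a fixed integer $a>2/\epsilon$. The construction takes polynomial time, and $n/m\ge n^{1-\epsilon/2}$. For large $m$, it follows that $\gamma>2^{n^{1-\epsilon}}$ and $\tau\le2^{-n^{1-\epsilon}}$.

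(1) Run the algorithm up to its time bound. By Lemma 7, it produces a collection of cost below $\gamma\tau$ if and only if $\mathcal F$ is 3-colorable.

(2) By Lemma 7, some $\beta>\tau$ has a certificate of polynomial length if and only if $\mathcal F$ is not 3-colorable. This places a coNP-complete problem in NP. ∎

**Remark 12** For fixed $\delta$, ETH also prevents the factor $2^{O(k)}$ in Lemma 9 from being improved to $2^{o(k)}$. With $n=m^2$ and $k=2000m$, the ratio in that lemma is below $\gamma$ for large $m$. The improved algorithm would decide 3-colorability in time $2^{o(m)}$.

**Remark 13** Long paths are necessary for these lower bounds. If the graph has diameter $\Delta$, the proof of Lemma 8 applies to a breadth-first tree, taken as a single cluster with $\ell=\Delta$. It gives the ratio $O(n^4(1+\delta)^{6\Delta})$. The results are thus compatible with the good performance on dense graphs reported in [1].

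### 3.6 An example for the $H$-matrix method

The $H$-matrix is the symmetric matrix defined by

$$x^THx=\sum_{(i,j)\in\mathcal E}\|G_{ij}x_j-x_i\|^2.$$

Algorithm 2 of [1] forms an $nd\times d$ matrix of orthonormal eigenvectors for the $d$ smallest eigenvalues of $H$, and uses its blocks as the $G_i^{-1}$. For this method, a single path similar to a hinge gives an obstruction that needs no complexity assumption.

**Proposition 14** Let $\Gamma=GL(2,\mathbb R)$ and fix a rational $\delta\in(0,1]$. For every large $n=2L+1$ there is a $\delta$-instance on which all blocks produced by the $H$-matrix method are singular. It differs from a transitively consistent instance in one matrix entry, by $\sigma=10n^2(1+\delta)^{-L}$.

*Proof:* On the nodes $0,\dots,2L$, let $G_{t-1,t}=G_{t,t-1}^{-1}=\mathrm{diag}(\lambda^{h_t-h_{t-1}},1)$, with $h_t$ as in Lemma 6. Then change the lower right entry of $G_{01}$ to $1+\sigma$. For large $L$ we have $\sigma\le\delta$. The matrix $H$ splits into matrices $H_1$ and $H_2$ for the two coordinates.

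Consider the vectors with $x_t=a\lambda^{-h_t}$ for $t\le L$ and $x_t=b\lambda^{-h_t}$ for $t>L$. They satisfy $\|x\|^2\ge a^2+b^2$ and

$$x^TH_1x=(1+\lambda^2)(a-b)^2\Lambda^{-2}\le10\Lambda^{-2}\|x\|^2.$$

So $H_1$ has two eigenvalues of at most $10\Lambda^{-2}$.

Now let $y^TH_2y=\mu^2$ with $\mu\ge0$. The two edges between nodes 0 and 1 give $|\sigma y_1|\le2\mu$. Consecutive entries of $y$ differ by at most $\mu$, so $|y_t|\le3n\mu/\sigma$ for all $t$. Every eigenvalue of $H_2$ is therefore at least $\sigma^2/(9n^3)>10\Lambda^{-2}$.

Both selected eigenvectors thus belong to $H_1$, and every block has a zero second row. ∎

## 4 Similarity and Euclidean transformations

A similarity transformation has the form

$$G=\begin{bmatrix}Q&t\\0&1\end{bmatrix},$$

where $Q$ is a positive multiple of an orthogonal matrix. It is Euclidean if $Q$ is orthogonal. We write $Q_{ij},t_{ij}$ for the parts of $G_{ij}$. The parts of $G_i^{-1}G_j$ are $Q_i^{-1}Q_j$ and $Q_i^{-1}(t_j-t_i)$.

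The scales of distant frames can still differ exponentially. As in Algorithm 4 of [1], we determine the linear parts first. Their scales then select a second tree for the translations.

#### Algorithm 2

1. Choose a rooted spanning tree. Let $Q_i$ be the product of the linear parts of the data along the path from the root to $i$, and let $s_i=\|Q_i\|$.
2. Give the edge $(i,j)$ the rational weight $s_i^2$, and compute a minimum spanning tree, ignoring directions.
3. Set $t_i=0$ at the root, and impose $t_j-t_i=Q_it_{ij}$ on the edges of the second tree.
4. Return the better of this collection and the identity collection.

**Proposition 15** Let $\Gamma$ be the group of similarity transformations or of Euclidean transformations in a fixed dimension. On $\delta$-instances, for any $\delta\le1$, Algorithm 2 runs in polynomial time and has ratio $O(n^6)$.

*Proof:* The algorithm uses two spanning tree computations and rational arithmetic on numbers of polynomial length.

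Let $\{(Q_i',t_i')\}$ be any collection in $\Gamma$, normalized at the root. Let $g'$ be its cost and $\eta=\sqrt{2g'}$. If $\eta>1/(48n)$, the identity collection has cost $O(n^4)g'$. Assume therefore that $\eta\le1/(48n)$.

Along the path from the root to $i$ in the first tree, write $Q_i=W_1\cdots W_r$ and $Q_i'=W_1'\cdots W_r'$. Here the $W_a$ come from the data and the $W_a'$ are the corresponding relative transformations. Lemma 3(1) gives $\|W_a'-W_a\|\le6\eta$. Dividing both matrices by $\|W_a\|\ge1/2$ makes $W_a$ orthogonal. Lemma 3(2) with $K=1$ then gives

$$Q_i'=Q_i(I+E_i),\qquad\|E_i\|\le24n\eta\le\tfrac12.$$

Since $\|t_{ij}\|\le2$, every edge satisfies

$$Q_i^{-1}Q_j=Q_{ij}+O(n\eta),\qquad t_j'-t_i'=Q_it_{ij}+O(s_in\eta). \tag{6}$$

Let $u_i=t_i-t_i'$. On an edge $(a,b)$ of the second tree, (6) gives $u_b-u_a=O(s_an\eta)$. For any edge $(i,j)$, minimality of that tree implies that its path from $i$ to $j$ uses only edges of weight at most $s_i^2$. Hence $u_j-u_i=O(s_in^2\eta)$. Together with (6) and $\|Q_i^{-1}\|=1/s_i$, this yields

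$$Q_i^{-1}(t_j-t_i)=t_{ij}+O(n^2\eta).$$

Every residual is thus $O(n^2\eta)$, and the cost is $O(n^6)g'$. Take the infimum over the comparison collection. ∎

Every invertible affine transformation of the line is a similarity, and $GL(1,\mathbb R)$ is handled by omitting the translations. The dimension restriction in Section 3 is therefore necessary.

## Conclusions

The polynomial worst-case guarantees known for orthogonal matrices extend to linear and affine transformations within distance $O(\log^2n/n)$ of orthogonality. Under ETH, and in any fixed dimension of at least two, this order is the limit. At a fixed distance, polynomial time allows the ratio $O(2^{\epsilon n/\log n})$ for every $\epsilon>0$, and ETH excludes $2^{o(n/\log n)}$.

A useful general bound on the optimality gap must therefore rely on more than well-conditioned measurements and small noise. Small graph diameter and a restriction to similarities each suffice for a polynomial ratio. The factors $n^4$ and $n^6$ have not been optimized, and the classification of other matrix groups is left open.

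## References

[1] J. Thunberg, F. Bernard, and J. Goncalves. On transitive consistency for linear invertible transformations between Euclidean coordinate systems. arXiv:1509.00728, 2015.

[2] F. Bernard, J. Thunberg, P. Gemmar, F. Hertel, A. Husch, and J. Goncalves. A solution for multi-alignment by transformation synchronisation. In *CVPR*, 2015.

[3] A. S. Bandeira, A. Singer, and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 34(4), 2013.

[4] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robotics Research*, 38(2–3), 2019.

[5] D. Maggio, H. Lim, and L. Carlone. VGGT-SLAM: Dense RGB SLAM optimized on the SL(4) manifold. arXiv:2505.12549, 2025.

[6] S. Holmes, Y. Luo, F. Taxpulat, D. M. Rosen, and F. Dellaert. FAST-Sync: Fast group synchronization for any matrix Lie group. arXiv:2609.38594, 2026.

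[7] H. Liu, M.-C. Yue, and A. M.-C. So. A unified approach to synchronization problems over subgroups of the orthogonal group. arXiv:2009.07514, 2020.

[8] E. Begelfor, S. D. Miller, and R. Venkatesan. Non-abelian analogs of lattice rounding. arXiv:1501.03056, 2015.

[9] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *17th Allerton Conference*, 1979.

[10] Z. Abel, E. D. Demaine, M. L. Demaine, S. Eisenstat, J. Lynch, and T. B. Schardl. Who needs crossings? Hardness of plane graph rigidity. In *SoCG*, 2016.

[11] M. Kourganoff. Universality theorems for linkages in homogeneous surfaces. arXiv:1407.6815, 2014.

[12] K. Ni, D. Steedly, and F. Dellaert. Tectonic SAM: Exact, out-of-core, submap-based SLAM. In *ICRA*, 2007.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63(4), 2001.

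[14] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13(3), 1992.
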